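# Kernel Descent Beyond Order $L$: Higher-Order Local Models from Randomized Circuit Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel descent builds a local model of order $L$ for a variational quantum circuit with $m$ parameters from $\Theta(m^L)$ circuit evaluations. We show that essentially the same budget gives the accuracy of a model of order about $3L/2$, while all guarantees of kernel descent are retained. For every circuit and every fixed $K$, one randomized batch of $\tilde O(m^{(2K+1)/3}\varepsilon^{-4/3})$ evaluations determines all coefficients of order at most $K$ to within $\varepsilon$, in polynomial classical time. At fixed accuracy, one-batch methods need $\tilde\Omega(m^{(2K-1)/3})$ evaluations and deterministic methods need $\Omega(m^K)$. With adaptivity, second-order accuracy costs only $m^{1+o(1)}$ evaluations, and this exponent is optimal.

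## 1 INTRODUCTION

A variational quantum algorithm is trained by a classical optimizer that sees the circuit only through values of an objective function. Each value has to be obtained from a quantum device, so the number of evaluations per step is a basic measure of cost.

Many optimizers spend these evaluations on a classical local model. Gradient descent uses a linear model, and quantum analytic descent [3] uses a trigonometric model of second order. Kernel descent, due to Simon, Eble and Radons [1], allows any order $L$. Its main guarantee [1, Theorem 3], which builds on [2], says that
$$D=\sum_{k=0}^L2^k\binom mk$$
evaluations produce a model with three properties. It is exact on the set $\mathcal C_L$ of displacements with at most $L$ non-zero entries. Its derivatives up to order $L$ are correct. Its error at displacement $\vartheta$ is $O(\|\vartheta\|^L\operatorname{dist}(\vartheta,\mathcal C_L))$. Each further order multiplies the cost by about $m$, as it does for parameter-shift rules [4, 5].

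In this article we show that randomization makes further orders much cheaper. We keep the exactness properties and improve the error estimate to
$$O\big((\varepsilon\|\vartheta\|_1^L+\|\vartheta\|_1^K)\operatorname{dist}_1(\vartheta,\mathcal C_L)\big),$$
with explicit constants independent of $m$. If $K<(3L-1)/2$, one can take $\varepsilon=m^{-c}$ for some $c>0$ at a total cost of $(1+o(1))D$ evaluations. The model then has far more accurately known coefficients than there are evaluations. No sparsity, locality or low-rank assumption is made. We also prove that the factor $3/2$ is optimal for methods that, like kernel descent, choose their evaluation points in advance.

As in the theory of [1], evaluations are exact. Our method uses small finite differences, and we make no claim about the number of measurement shots.

**Content and Structure:** Section 2 describes the algorithm, states its guarantees and compares them with earlier work. Section 3 contains the lower bounds and Section 4 lists open questions. The longer proofs are in the appendices.

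## 2 ALGORITHM

Sections 2.1 and 2.2 fix the setting and isolate the structure that we use. Section 2.3 outlines the method, Section 2.4 contains the main theorem, and Section 2.5 discusses related approaches.

### 2.1 Setting

As in [1], let $f(\theta)=\langle\psi(\theta)|\mathcal M|\psi(\theta)\rangle$ for $\theta\in\mathbb R^m$, where
$$|\psi(\theta)\rangle=C_{m+1}e^{-i\theta_mG_m/2}C_m\cdots e^{-i\theta_1G_1/2}C_1|0\rangle^{\otimes n}.$$
The $C_j$ are unitary, the $G_j$ are Hermitian with spectrum $\{-1,1\}$, and $n$ is arbitrary. We normalize the observable so that $\|\mathcal M\|\le1$, and call such $f$ *admissible*. Every admissible $f$ lies in the space $H$ of real trigonometric polynomials with frequencies in $\{-1,0,1\}^m$. An algorithm may only evaluate $f$. It is *non-adaptive* if it chooses all points before seeing any value.

We fix a base point $p\in\mathbb R^m$ and an order $K$. Constants may depend on $K$, and $\tilde O$, $\tilde\Omega$ hide powers of $\log m$. "With high probability" means with probability at least $1-m^{-C}$, where $C$ can be made as large as needed by adjusting constants.

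### 2.2 Technical preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The norm $\gamma_2(A)$ is the minimum of $\max_i\|u_i\|\max_j\|v_j\|$ over all representations $A_{ij}=\langle u_i,v_j\rangle$. It is submultiplicative under entrywise products and does not increase when rows or columns are deleted or repeated. For an $a\times b$ matrix, $\|A\|_*\le\sqrt{ab}\,\gamma_2(A)$.

If $V$ is a tensor with $k$ indices in $\{1,\dots,m\}$, then $V_{(l)}$ is the $m^l\times m^{k-l}$ matrix whose rows are labelled by the first $l$ indices. The average of $V$ over all permutations of its indices is $\operatorname{Sym}V$.

Put $y_j=\tan(\vartheta_j/2)$. Moving all fixed unitaries to the end of the circuit gives $f(p+\vartheta)=P(y)\prod_j\cos^2(\vartheta_j/2)$, where
$$P(y)=\langle0|(I+y_1J_1^\dagger)\cdots(I+y_mJ_m^\dagger)\,\mathcal M'\,(I+y_mJ_m)\cdots(I+y_1J_1)|0\rangle. \tag{1}$$
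Here $J_j$ is unitarily conjugate to $-iG_j$, and $\mathcal M'$ is unitarily conjugate to $\mathcal M$. Let $P_k$ be the homogeneous part of $P$ of degree $k$. Let $T_k$ be the symmetric tensor with $P_k(y)=\langle T_k,y^{\otimes k}\rangle$.

Finally, let $b_0(x)=\cos^2(x/2)$, $b_1(x)=\sin x$, $b_2(x)=\sin^2(x/2)$, and $b_\alpha(\vartheta)=\prod_jb_{\alpha_j}(\vartheta_j)$ for $\alpha\in\{0,1,2\}^m$.

**Lemma 1.** *We have $f(p+\vartheta)=\sum_\alpha c_\alpha b_\alpha(\vartheta)$ with $|c_\alpha|\le1$. If $|\alpha|=k$, then $c_\alpha$ is an entry of $T_k$ multiplied by a known factor in $(0,k!]$. The coefficients with $|\operatorname{supp}\alpha|\le L$ are determined by the $D$ values $f(p+q)$ with $q\in\{0,\pm\frac{2\pi}3\}^m\cap\mathcal C_L$.*

*Proof.* The coefficient of $y^\alpha$ in (1) is a sum of $\prod_j\binom2{\alpha_j}$ numbers of modulus at most $1$, and $c_\alpha$ is their average. The same coefficient is $k!/\alpha!$ times an entry of $T_k$. On a coordinate subspace, only the $b_\alpha$ supported on its coordinates survive. Since $b_0,b_1,b_2$ form a basis of the trigonometric polynomials of degree at most one, three nodes per coordinate determine their coefficients. ∎

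The next lemma is the source of the savings. It is close in spirit to the description of quantum query algorithms by completely bounded forms [10].

**Lemma 2.** *For $2\le k\le K$ we have $T_k=\operatorname{Sym}W_k$, where $\gamma_2((W_k)_{(l)})=O(\log m)$ for $1\le l<k$. Moreover, $W_3(a_1,a_2,a_3)=0$ if $a_2<\min(a_1,a_3)$.*

*Proof.* By (1) we may take
$$W_k(a_1,\dots,a_k)=\operatorname{Re}\sum_{h=0}^k\mathbf 1_{a_1<\dots<a_h}\mathbf 1_{a_{h+1}>\dots>a_k}\langle0|J_{a_1}^\dagger\cdots J_{a_h}^\dagger\mathcal M'J_{a_{h+1}}\cdots J_{a_k}|0\rangle .$$
This gives the last claim. Cut a summand after $a_l$. It becomes an inner product of two vectors of norm at most $1$, one depending on each side, possibly multiplied by a comparison of $a_l$ with $a_{l+1}$.

Split $\mathbf 1_{a<b}$ according to the first binary digit at which $a$ and $b$ differ. Each of the $O(\log m)$ pieces tests equality of two prefixes and one further digit on each side, so it has $\gamma_2\le1$. ∎

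A *probe* of a tensor $V$ is a number $\langle V,x_1\otimes\dots\otimes x_k\rangle$ with real vectors $x_i$ of our choice.

**Lemma 3.** *A probe of $T_k$ can be computed to any prescribed accuracy from $2^k(k+1)$ evaluations. The evaluation points do not depend on $f$.*

*Proof.* By polarization, the probe equals
$$\frac1{2^kk!}\sum_{\sigma\in\{\pm1\}^k}\sigma_1\cdots\sigma_k\,P_k\Big(\sum_i\sigma_ix_i\Big).$$
Equation (1) gives $|P_j(x)|\le(2\|x\|_1)^j/j!$. Hence, as $\tau\to0$ and uniformly in $f$,
$$\frac1{k!\,\tau^k}\sum_{i=0}^k(-1)^{k-i}\binom kiP(i\tau x)=P_k(x)+O(\tau\|x\|_1^{k+1}).$$
Each value of $P$ costs one evaluation. ∎

### 2.3 Strategy

The tensor $T_k$ has $m^k$ entries, all of which may be of constant size. Estimating an entry by correlating with random probes therefore has variance of order $m^k$, and saves nothing. We proceed in two steps.

1. Using Lemma 2, find from $\tilde O(mt^2)$ probes a tensor $V$ with $\|T_k-V\|_F^2=\tilde O(m^k/t)$.
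2. Estimate every entry of the residual $T_k-V$ from $\tilde O(m^k/(t\varepsilon^2))$ random probes.

Balancing the two costs gives the exponent $(2k+1)/3$.

### 2.4 Description of the algorithm

**Theorem 4.** *Let $1\le L<K\le m$ and $0<\varepsilon\le1$. For every admissible $f$, Algorithm 1 below returns $\tilde f\in H$ with the following properties.*

*(i) The algorithm is non-adaptive and uses*
$$D+\tilde O\big(m^{(2K+1)/3}\varepsilon^{-4/3}\big)$$
*evaluations. With adaptivity, the second term can be replaced by $m^{1+o(1)}\varepsilon^{-2}$ if $K=2$, and by $\tilde O(m^2\varepsilon^{-2})$ if $K=3$. For fixed $K$, the number of classical arithmetic operations is polynomial in $m$ and $1/\varepsilon$.*

*(ii) Always, $\tilde f(p+\vartheta)=f(p+\vartheta)$ for $\vartheta\in\mathcal C_L$.*

*(iii) Always, $\partial^\beta(f-\tilde f)(p)=0$ for $|\beta|\le L$.*

*(iv) With probability at least $1-1/m$, we have $|\partial^\beta(f-\tilde f)(p)|\le2^K\varepsilon$ for all $|\beta|\le K$, and, simultaneously for all $\vartheta\in\mathbb R^m$,*
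$$|f(p+\vartheta)-\tilde f(p+\vartheta)|\le e^{\|\vartheta\|_1}\Big(\varepsilon\frac{\|\vartheta\|_1^L}{L!}+\frac{\|\vartheta\|_1^K}{K!}\Big)\operatorname{dist}_1(\vartheta,\mathcal C_L).$$

*Proof.* We may assume that $m$ is large and $\varepsilon\ge m^{-K}$. Otherwise the grid of Lemma 1 for order $K$ fits into each stated budget and gives the required coefficients exactly.

By Lemma 1, it suffices to estimate the entries of $T_k$ for $L<k\le K$ to within $\varepsilon/K!$. Lemma 3 and Lemma 8 in Appendix A do so at the non-adaptive cost in (i). The adaptive bounds follow from Lemmas 10 and 11 in Appendix B. For $K=3$, entries with a repeated index come from the grid of order $2$, which has $2m^2+1$ points.

The difference $f-\tilde f$ involves only $b_\alpha$ with $|\operatorname{supp}\alpha|>L$. This proves (ii) and (iii). We have $|\partial^\beta b_\alpha(0)|\le1$, and this derivative vanishes unless $\alpha\le\beta$. At most $2^{|\beta|}$ indices $\alpha$ satisfy $\alpha\le\beta$, which proves the first part of (iv).

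Put $r=\|\vartheta\|_1$. Let $S$ index the $L$ entries of $\vartheta$ of largest modulus, so that $\Delta:=\operatorname{dist}_1(\vartheta,\mathcal C_L)=\sum_{j\notin S}|\vartheta_j|$. Since $|b_\alpha(\vartheta)|\le\prod_j|\vartheta_j|^{\alpha_j}/\alpha_j!$,
$$\sum_{|\alpha|=k,\ \operatorname{supp}\alpha\not\subseteq S}|b_\alpha(\vartheta)|\le\frac{r^k-(r-\Delta)^k}{k!}\le\Delta\frac{r^{k-1}}{(k-1)!}.$$
The coefficient errors are at most $\varepsilon$ for $L<k\le K$ and at most $1$ for $k>K$. Summing over $k$ and using $\sum_{j\ge J}r^j/j!\le e^rr^J/J!$ completes the proof. ∎

> **Algorithm 1: Randomized local model**
>
> **Input:** orders $L<K$, accuracy $\varepsilon$, point $p$, access to $f$.
>
> 1. Evaluate $f$ at the $D$ points of Lemma 1. Compute $\hat c_\alpha=c_\alpha$ for $|\operatorname{supp}\alpha|\le L$.
> 2. For $L<k\le K$, estimate $T_k$ entrywise to within $\varepsilon/K!$. Read off $\hat c_\alpha$ for the remaining $\alpha$ with $|\alpha|\le K$.
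> 3. Set all other $\hat c_\alpha$ to zero and return $\tilde f(\theta)=\sum_\alpha\hat c_\alpha b_\alpha(\theta-p)$.

This model can replace the local model in each iteration of kernel descent. If $L<K<(3L-1)/2$ and $\varepsilon=m^{-c}$ with $0<c<(3L-1-2K)/4$, it costs $(1+o(1))D$ evaluations.

### 2.5 Comparison with existing approaches

The general constructions of order $K$ in [1, 2, 4] use $\Theta(m^K)$ evaluations. The general surrogate of Lerch et al. [6] also obtains the derivatives up to its truncation order individually. Its worst-case guarantee holds on cubes of width $O(1/m)$, which lie inside $\ell_1$-balls of constant radius. At fixed accuracy, the exponents of $m$ compare as follows.

| order | 2 | 3 | 4 | 7 | $K$ |
|---|---|---|---|---|---|
| [1, 2, 4] | 2 | 3 | 4 | 7 | $K$ |
| Theorem 4 | 1 (adaptive) | 2 (adaptive) | 3 | 5 | $(2K+1)/3$ |

The earlier methods give the coefficients exactly. Ours gives those beyond order $L$ to within $\varepsilon$.

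Tensor trains have been used for quantum surrogates in [7, 8], and for derivative tensors of other maps in [9]. The guarantees there depend on compressibility or spectral decay of the target, whereas Lemma 2 holds for every circuit. Methods based on shadow tomography [20] need access to quantum states and belong to a different model.

#### 2.5.1 Comparison with gradient descent

A parameter-shift gradient takes $2m$ evaluations, and kernel descent with $L=1$ takes $2m+1$. For a factor $m^{o(1)}$ more, Theorem 4 also supplies every entry of the Hessian to any fixed accuracy.

#### 2.5.2 Comparison with quantum analytic descent

Quantum analytic descent and kernel descent with $L=2$ take about $2m^2$ evaluations. Wierichs et al. [5] reduce the constant. Within logarithmic factors of this budget, Theorem 4 supplies all third derivatives as well.

## 3 LOWER BOUNDS

Let $c_K=\frac1{10}(4K)^{-K}$. We say that an algorithm *attains order $K$ at radius $r$* if, for every admissible $f$, with probability at least $2/3$ its output is within $c_Kr^K$ of $f$ at all points $p+\vartheta$ with $\|\vartheta\|_1\le r$. Theorem 4 with $L=1$ and $\varepsilon=r^{K-1}$ attains order $K$ whenever $r\le c_K/6$.

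**Theorem 5.** *Fix $K\ge2$ and $0<r\le1$, and let $m$ be large. Suppose that an algorithm attains order $K$ at radius $r$ with at most $N$ evaluations.*

*(i) If it is deterministic, possibly adaptive, then $N>\frac12\binom mK$.*

*(ii) If it is randomized and non-adaptive, then $N=\Omega(m^{(2K-1)/3}/\log^2m)$.*

*(iii) In all cases, $N=\Omega(m^{\lfloor K/2\rfloor}/\log m)$.*

Consider a budget of $m^{L+o(1)}$ evaluations and small fixed radii. The highest order that a deterministic method attains is exactly $L$. The highest order that a randomized non-adaptive method attains is $\lceil3L/2\rceil-1$ or $\lceil3L/2\rceil$. By (iii), the exponent $1$ for $K=2$ is optimal among all methods.

*Proof.* Take $p=0$ and put $\delta=(r/4K)^K$, so that the allowed error is $\delta/10$. Part (ii) is proved in Appendix C. For the other parts, use
$$|\psi(\theta)\rangle=\bigotimes_j\big(\cos\tfrac{\theta_j}2|0\rangle+\sin\tfrac{\theta_j}2|1\rangle\big),$$
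and label basis states by subsets $A\subseteq\{1,\dots,m\}$.

(i) Suppose that $N\le\frac12\binom mK$, and run the algorithm on $f=0$. Consider the real vectors $z$ supported on $K$-element sets that are orthogonal to all queried states. They form a space of dimension at least $\frac12\binom mK$, so its projector has a diagonal entry at least $1/2$. Hence it contains a unit vector with $z_A\ge1/\sqrt2$ for some $A$. The observables $\pm(|z\rangle\langle\emptyset|+|\emptyset\rangle\langle z|)$ both answer every query with $0$. At $\vartheta=(r/K)\mathbf 1_A$ their values are $\pm2z_A(\frac12\sin\frac rK)^K$, which exceed $\delta$ in modulus. This is a contradiction.

(iii) We use the argument of [19]. Let $h=\lfloor K/2\rfloor$ and $\mathcal M=\sum_{|A|=h}z_A|A\rangle\langle A|$. Take the $z_A$ independent $N(0,\sigma^2)$ with $\sigma^2=c/\log m$, so that $\|z\|_\infty\le1/10$ with probability $1-o(1)$. At $(r/h)\mathbf 1_A$, the value of $f$ is $z_A\sin^{2h}(r/2h)$, and $\sin^{2h}(r/2h)\ge\delta$. For each $A$, the algorithm therefore distinguishes $z$ from $z+e_A/2$ with advantage $1/3-o(1)$.

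Evaluations are linear in $z$, so we may orthonormalize the successive query vectors to $x_1,x_2,\dots$. By the chain rule, the relative entropy between the two transcripts is $\mathbb E\sum_i\langle x_i,e_A\rangle^2/(8\sigma^2)$, with expectation under the unshifted law. Its average over $A$ is at most $N/(8\sigma^2\binom mh)$. Pinsker's inequality gives the claim. ∎

## 4 CONCLUSION

The derivative tensors of a quantum circuit have bounded factorization norms, up to logarithms and symmetrization. Randomized evaluations can exploit this, and they raise the order available at the cost of kernel descent from $L$ to about $3L/2$. The following questions remain open.

- Where in $[(2K-1)/3,(2K+1)/3]$ does the exact non-adaptive exponent lie?
- What is the adaptive exponent for $K\ge3$?
- Is there a practical variant? Our results are asymptotic, and we have not optimized constants or run experiments.

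# APPENDICES

## A Non-adaptive recovery

Throughout Appendices A and B, $m$ is large, and $1/\varepsilon$ and all matrix dimensions are $m^{O(1)}$. We use the median-of-means estimator: $O((1+v/\varepsilon^2)\log m)$ samples of a variable with variance at most $v$ give its mean to within $\varepsilon$ with high probability.

A *sketch with $t$ rows* is a matrix $S$ whose rows are independent copies of $t^{-1/2}x^\top$. Here $x$ is a tensor product of $h\le K$ independent uniform sign vectors. A sketch acts on the leading tensor factors, so $SB$ abbreviates $(S\otimes I)B$. We write $A\approx A'$ for $\frac12A'\preceq A\preceq\frac32A'$. Estimates of the following kind are known; compare [15].

**Lemma 6.** *There is an integer $\ell=O(\log^{K+1}m)$ with the following property. Let $B$ be a fixed matrix with singular values $\sigma_i$, let $\lambda>0$, and let $d\ge\max\{1,\sum_i\sigma_i^2/(\sigma_i^2+\lambda^2)\}$. If $t\ge\ell d$, then with high probability*
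$$(SB)^\top SB+\lambda^2I\approx B^\top B+\lambda^2I,\qquad\|SB\|_F^2\le2\|B\|_F^2.$$

The sum is bounded by each of $\operatorname{rank}B$, $\|B\|_F^2/\lambda^2$ and $\|B\|_*/(2\lambda)$.

*Proof.* Let $Q=B(B^\top B+\lambda^2I)^{-1/2}$ and $Z=Q^\top(xx^\top\otimes I)Q$. Then $\mathbb EZ=Q^\top Q\preceq I$. Also $\|Z\|\le\xi^2$, where $\xi=\|(x^\top\otimes I)Q\|_F$ and $\mathbb E\xi^2\le d$.

Bonami's inequality [16] says that $\|g\|_u\le(u-1)^{h/2}\|g\|_2$ for $u\ge2$ and polynomials $g$ of degree $h$ in independent signs. By Minkowski's inequality it also applies to $\xi$. Take $u=C\log m$ and $R=e^2u^hd$. Then $\xi^2>R$ has probability at most $e^{-u}$. Replacing $Z$ by $0$ on this event changes its mean by at most $3^hde^{-u/2}\le1/4$.

The truncated matrix has norm at most $R$ and second moment at most $RI$. By the matrix Bernstein inequality [17], an average of $t$ copies is within $1/4$ of its mean, except with probability $m^{O(1)}e^{-ct/R}$. This proves the first claim. For the second, regard $B$ as a single column and take $\lambda=\|B\|_F$. ∎

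For tensors with $k\ge2$ indices, define a norm and its dual by
$$\|V\|_{\rm tt}=\max_{1\le l<k}\|V_{(l)}\|_*,\qquad\|E\|_{\rm tt}^*=\min\Big\{\sum_l\|(E_l)_{(l)}\|:E=\sum_{l=1}^{k-1}E_l\Big\}.$$
The next construction is a regularized version of streaming tensor train approximation [11]. We need an error bound in the dual norm.

**Lemma 7.** *Let $t\ge\ell$. There is a random family of $O(mt^2)$ probes, chosen independently of $E$, with the following property. From its values on $E$ and any bound $\rho\ge\|E\|_F$, one can compute $\hat E$ such that $\|E-\hat E\|_{\rm tt}^*\le C_1\rho\sqrt{\ell/t}$ with high probability.*

*Proof.* Let $\lambda=5\cdot2^k\rho\sqrt{\ell/t}$. Then Lemma 6 applies to every matrix of Frobenius norm at most $5\cdot2^k\rho$. For $1\le l<k$, draw independent sketches with $t$ rows, $S_l$ on the first $l$ indices and $Y_l$ on the last $k-l$. Put
$$F_l=E_{(l)}Y_l^\top,\quad\Omega_l=S_lF_l,\quad\Omega_l^\#=(\Omega_l^\top\Omega_l+\lambda^2I)^{-1}\Omega_l^\top,\quad\mathcal P_l=F_l\Omega_l^\#S_l.$$
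Let $\hat E=\mathcal P_1\cdots\mathcal P_{k-1}E$, where $\mathcal P_l$ acts on the first $l$ indices. This tensor is the contraction of
$$F_1,\ \Omega_1^\#,\ S_1F_2,\ \Omega_2^\#,\ \dots,\ S_{k-2}F_{k-1},\ \Omega_{k-1}^\#,\ S_{k-1}E.$$
The arrays $F_1$, $\Omega_l$, $S_{l-1}F_l$ and $S_{k-1}E$ have $O(mt^2)$ entries in total, and each entry is a probe. We have
$$E-\hat E=\sum_{l=1}^{k-1}\mathcal P_1\cdots\mathcal P_{l-1}(I-\mathcal P_l)E. \tag{2}$$

Fix $l$, drop it from the notation, and regard $E$ as the matrix $E_{(l)}$. Lemma 6 gives
$$\|F\|_F\le\sqrt2\rho,\qquad EE^\top\preceq2(FF^\top+\lambda^2I),\qquad F^\top F\preceq2(\Omega^\top\Omega+\lambda^2I).$$
In particular $\|F\Omega^\#\|\le\sqrt2$. Write $E=FA+B$, where
$$A=F^\top(FF^\top+\lambda^2I)^{-1}E,\qquad B=\lambda^2(FF^\top+\lambda^2I)^{-1}E.$$
Then $\|A\|\le\sqrt2$, $\|B\|\le\sqrt2\lambda$ and $\|B\|_F\le\rho$. Moreover,
$$(I-\mathcal P)E=\lambda^2F(\Omega^\top\Omega+\lambda^2I)^{-1}A+B-F\Omega^\#SB.$$
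The first term has operator norm at most $2\lambda$ and Frobenius norm at most $2\rho$. Since $B$ is independent of $S$, Lemma 6 gives $\|SB\|=O(\lambda)$ and $\|SB\|_F\le\sqrt2\rho$. So $(I-\mathcal P)E$ has operator norm $O(\lambda)$ and Frobenius norm at most $5\rho$.

Now apply $\mathcal P_{l-1},\dots,\mathcal P_1$ in turn. Each $S_j$ is independent of the matrix on which it acts, and $\|F_j\Omega_j^\#\|\le\sqrt2$. By Lemma 6, each step at most doubles the Frobenius norm and keeps the operator norm of the $l$-th unfolding $O(\lambda)$. The claim follows from (2). ∎

**Lemma 8.** *For $2\le k\le K$, all entries of $T_k$ can be estimated to within $\varepsilon$, with high probability and in polynomial time, from $\tilde O(m^{(2k+1)/3}\varepsilon^{-4/3})$ non-adaptive probes.*

*Proof.* By Lemma 2, $T=T_k$ belongs to
$$\mathcal K=\{\operatorname{Sym}W:\|W\|_{\rm tt}\le\nu\},\qquad\nu=Cm^{k/2}\log m.$$
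Suppose that we know $V\in\mathcal K$ with $\|T-V\|_F\le\rho$. Initially $V=0$ and $\rho=\nu$. Apply Lemma 7 to $E=T-V$ with fresh randomness. Probes of $V$ are computed classically, so the probes of $T$ do not depend on $V$.

Next find $V'=\operatorname{Sym}W'$ with $\|W'\|_{\rm tt}\le\nu$ and
$$\|V+\hat E-V'\|_{\rm tt}^*\le2C_1\rho\sqrt{\ell/t}.$$
This is a bounded semidefinite program of polynomial size. It has inverse-polynomial slack, because $V'=T$ achieves half the right-hand side. Since $T-V'$ is symmetric,
$$\|T-V'\|_F^2=\langle T-V',W_k-W'\rangle\le2\nu\|T-V'\|_{\rm tt}^*\le\rho\rho_\infty,\qquad\rho_\infty:=6C_1\nu\sqrt{\ell/t}.$$
We may therefore replace $(V,\rho)$ by $(V',\sqrt{\rho\rho_\infty})$. After $O(\log m)$ rounds, $\|T-V\|_F^2\le4\rho_\infty^2=\tilde O(m^k/t)$.

We finish as in [14]. Let $x$ be a tensor product of $k$ random sign vectors. For each index tuple $a$, the variable $x_a\langle T-V,x\rangle$ has mean $(T-V)_a$ and second moment $\|T-V\|_F^2$. Median-of-means estimates all entries from the same $\tilde O(1+m^k/(t\varepsilon^2))$ probes. Choose $t=\lceil\ell(m^{k-1}/\varepsilon^2)^{1/3}\rceil$.

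Because $\lambda\ge m^{-O(1)}$, the tensors $\hat E$ and the final averages are Lipschitz in the probe values on the relevant range, with constants $m^{O(1)}$. The approximate probes of Lemma 3 therefore suffice, after enlarging $C_1$. ∎

## B Adaptive recovery for orders two and three

We use preconditioned Chebyshev iteration (see [18]) in the following form. Suppose that $A\succ0$ and $A^{-1}/\chi\preceq Z_0\preceq A^{-1}$. Then $O(\sqrt\chi\log(1/\eta))$ multiplications by $A$ and $Z_0$ apply a fixed symmetric matrix $Z$ with $(1-\eta)A^{-1}\preceq Z\preceq(1+\eta)A^{-1}$. We call $Z$ an *accurate inverse* if $\eta=m^{-C}$ for a sufficiently large constant $C$. The next lemma adapts the recursive sketched preconditioning of [12, 13] to probes.

**Lemma 9.** *Let $B$ have at most $s\le m$ rows and columns, with $\|B\|_*\le s$. With high probability, one obtains an accurate inverse of $I+B^\top B$ that can be applied to any vector with $sm^{o(1)}$ probes of $B$.*

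*Proof.* Let $\kappa=e^{\sqrt{\log m}}$. If $s\le\kappa$, read all of $B$. Otherwise draw independent sketches $S,S'$ with $t=\lceil4\ell s/\kappa\rceil\le s/\sqrt\kappa$ rows, and put $B_1=SB/\kappa$ and $B_2=B_1S'^\top$.

Lemma 6, applied to each singular vector, gives $\|B_1\|_*\le\sqrt2s/\kappa$ and $\|B_2\|_*\le2s/\kappa\le t$. With $\lambda=1$ it also gives
$$I+B_1^\top B_1\approx I+B^\top B/\kappa^2,\qquad I+B_2B_2^\top\approx I+B_1B_1^\top.$$
A probe of $B_1$ or $B_2$ is one probe of $B$. Multiplying a vector by $B$, $B_1$ or their transposes takes at most $s$ probes.

Recursion on $B_2^\top$, followed by $O(\log m)$ Chebyshev steps, gives an accurate inverse $Z$ of $I+B_1B_1^\top$. By the Woodbury identity, $I-B_1^\top ZB_1$ is within $\eta$ of $(I+B_1^\top B_1)^{-1}$ in norm. Since $\|B_1\|\le m$, a rescaling of this matrix preconditions $I+B^\top B$ with $\chi=O(\kappa^2)$. The cost per application therefore satisfies
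$$Q(s)\le C\kappa\log^2m\,(s+Q(t)),\qquad\text{so}\qquad\frac{Q(s)}s\le\tilde O(\kappa)+\tilde O(1)\frac{Q(t)}t.$$
The recursion has depth $O(\sqrt{\log m})$. Hence $Q(s)/s\le\exp(O(\sqrt{\log m}\log\log m))$. ∎

Given the sketches, this procedure is a fixed finite sequence of linear operations, together with inversion of a matrix $\succeq I$ in the base case. Sufficiently accurate probes thus reproduce its output to any desired accuracy, uniformly in $B$.

**Lemma 10.** *With high probability, $m^{1+o(1)}\varepsilon^{-2}$ adaptive probes give all entries of $T_2$ to within $\varepsilon$.*

*Proof.* After rescaling by the logarithmic factor of Lemma 2, every $a\times b$ submatrix $A$ of $T_2$ satisfies $\|A\|_*\le\sqrt{ab}$. For such an $A$ and $0\le j\le J=O(\log m)$, let
$$\lambda_j=2^j\sqrt{a/b},\qquad Z_j=(I+A^\top A/\lambda_j^2)^{-1}.$$
Choose $J$ so that $\|A-AZ_J\|\le\varepsilon/4$. Define
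$$F_j=2^{-j/2}AZ_j,\qquad G_0=I,\qquad G_j=\tfrac34\,2^{j/2}(I-Z_{j-1})\quad(j\ge1),$$
and concatenate these into $F=[F_0,\dots,F_J]$ and $G=[G_0,\dots,G_J]$. The identity $Z_j-Z_{j-1}=\frac34Z_j(I-Z_{j-1})$ shows that $FG^\top=AZ_J$. Summing over singular values gives
$$\|F_j\|_F^2\le2^{-j}\lambda_j\|A\|_*\le a,\qquad\|G_j\|_F^2\le2^j\frac{\|A\|_*}{2\lambda_{j-1}}\le b\quad(j\ge1),$$
and $\|G_0\|_F^2=b$.

Since $\|A/\lambda_j\|_*\le b$, Lemma 9 provides accurate approximations of the $Z_j$. Substituting them changes $F$, $G$ and $FG^\top$ by an arbitrarily small inverse polynomial. We can then multiply a vector by $F$ or $G$ with $(a+b)m^{o(1)}$ probes.

Multiply both matrices by the same $O(\zeta^{-2}\log m)$ Gaussian vectors. By the Johnson–Lindenstrauss lemma, this gives every inner product of two rows to within $\zeta$ times the product of their norms. In particular it gives all row norms to within a factor $2$.

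Let $\beta=1/\log m$. Set aside the $\lfloor\beta a\rfloor$ rows of $F$ and the $\lfloor\beta b\rfloor$ rows of $G$ with the largest estimated norms. All other rows have squared norm $O(\log^2m)$. With $\zeta=c\varepsilon/\log^2m$, we obtain all entries of $A$ outside one $\lfloor\beta a\rfloor\times b$ submatrix and one $a\times\lfloor\beta b\rfloor$ submatrix.

Start with $A=T_2$ and recurse on these two submatrices. Areas shrink by a factor $\beta$, so the depth is $O(\log m)$. The sum of all side lengths grows by at most a factor $1+\beta$ per level, so it stays $O(m)$. ∎

**Lemma 11.** *With high probability, $\tilde O(m^2\varepsilon^{-2})$ adaptive probes give all entries $T_3(a,b,c)$ with $a<b<c$ to within $\varepsilon$.*

*Proof.* Let $I$ and $I'$ be the left and right halves of a dyadic interval of length $2s$, intersected with $\{1,\dots,m\}$. Let $A$ be the block of $T_3$ with rows $a\in I$ and columns $(b,c)\in I'\times\{c>\max I\}$. These blocks cover the required entries, and there are $O(m/s)$ of them for each dyadic $s\le m$. It suffices to treat one block with $\tilde O(sm/\varepsilon^2)$ probes.

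By Lemma 2, only terms of $\operatorname{Sym}W_3$ with $a$ in the first or last position contribute to $A$. Hence $\gamma_2(A)=O(\log m)$. After rescaling, the rows are $A_i=Vu_i$ with $u_i\in\mathbb R^s$, $\|u_i\|\le1$ and $\|V\|_F^2\le sm$.

Draw a sketch $S$ with $\ell s$ rows and measure the vectors $z_i=(SA_i,e_i)$, using at most $\ell s^2$ probes. Lemma 6 with $\lambda=1$ gives
$$\Big\|\sum_iw_iA_i\Big\|^2\le C\Big\|\sum_iw_iz_i\Big\|^2\ \text{ for all }w,\qquad z_i=\tilde V(u_i,e_i)\ \text{ with }\ \|\tilde V\|_F^2\le Csm.$$
Both statements remain true if the probes have total squared error at most $1$.

Select pivots greedily among the $z_i$, each time taking the vector farthest from the span of the earlier ones. The distances $d_1\ge d_2\ge\cdots$ satisfy
$$d_j^{2j}\le d_1^2\cdots d_j^2\le2^j\prod_{i\le j}\sigma_i(\tilde V)^2\le(2Csm/j)^j,$$
because $d_1^2\cdots d_j^2$ is the Gram determinant of the first $j$ pivots.

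Project $z_i$ onto the span of these $j$ pivots, and let row $i$ of $A^{(j)}$ be the same combination of the pivot rows of $A$. Every row of $A-A^{(j)}$ has squared norm $O(sm/(j+1))$. Also $A^{(0)}=0$, and $A^{(j)}=A$ for $j\ge s$. Therefore
$$A=\sum_{j=1,2,4,\dots,s}\Delta_j,\qquad\Delta_j=A^{(2j-1)}-A^{(j-1)}.$$
We estimate the terms separately, as in multilevel Monte Carlo [22]. For a product $x$ of two random sign vectors, computing $\Delta_jx$ takes at most $2j$ probes. The matrix $(\Delta_jx)x^\top$ has mean $\Delta_j$ and entrywise variance $O(sm/j)$. Median-of-means therefore costs $\tilde O(sm/\varepsilon^2)$ probes for each $j$. The combination coefficients are known beforehand, so the probe accuracy can be chosen accordingly. ∎

## C Proof of Theorem 5(ii)

We hide a signal in a sum of random tensor trains. Consider a tensor product of Euclidean spaces, called *sites* $0,\dots,K$. A *Gaussian train of width $s$* is the tensor
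$$\Xi(i_0,\dots,i_K)=s^{-K/2}A_0(i_0)A_1(i_1)\cdots A_K(i_K).$$
The cores $A_l$ have independent standard normal entries. The matrices $A_l(i)$ have size $s\times s$, except that $A_0(i)$ is a row and $A_K(i)$ is a column. Given all cores except core $l$, the tensor $\Xi$ is a centred Gaussian vector. Denote its conditional covariance by $\Sigma_l$, and note that $\mathbb E\Sigma_l=I$.

**Lemma 12.** *Let $\mathcal V$ be a fixed subspace of dimension at most $N$, and let $s\ge\sqrt N$. Let $\Sigma_0,\dots,\Sigma_K$ come from independent Gaussian trains of width $s$. The expected number of eigenvalues below $1/(8(K+1))$ of the compression of $\sum_l\Sigma_l$ to $\mathcal V$ is $O(N^{3/2}/s)$.*

*Proof.* Let $\Pi$ be the projector onto $\mathcal V$, and put $q=\sqrt N$. An *$l$-segment* is a non-empty initial or final interval of sites that does not contain $l$.

*Step 1.* We construct contractions $Q_0,\dots,Q_K$ with sum $I$ such that the partial traces satisfy
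$$\|\operatorname{tr}_S(Q_l\Pi Q_l^\top)\|\le q\quad\text{for every $l$-segment }S. \tag{3}$$
Set $B_K=I$. For $l=K,\dots,1$, let $\Pi_l$ be the spectral projector of $\operatorname{tr}_{\{l,\dots,K\}}(B_l\Pi B_l^\top)$ for eigenvalues above $q$. It acts on the sites before $l$ and has rank at most $N/q=q$ there. Put $Q_l=\Pi_lB_l$ and $B_{l-1}=(I-\Pi_l)B_l$, and finally $Q_0=B_0$.

By construction, $\operatorname{tr}_{\{l,\dots,K\}}(B_{l-1}\Pi B_{l-1}^\top)$ has norm at most $q$. Later projectors act on sites that are not traced out, so they preserve this bound. This gives (3) for final segments. For initial segments, use $Q_l\Pi Q_l^\top\preceq\Pi_l\otimes I$ and $\|\operatorname{tr}_S\Pi_l\|\le\operatorname{tr}\Pi_l\le q$.

*Step 2.* For vectors $X,Y$ of norm at most $1$, we expand $\mathbb E\langle X,\Sigma_lY\rangle^2$ by Wick's formula, as is usual for random tensor networks [21]. Each site receives one of the three pairings of the four tensors $X,Y,X,Y$, and site $l$ receives $(12)(34)$. Each pair of adjacent sites with different pairings contributes a factor $1/s$. There are three kinds of terms.

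- The constant pattern gives $\langle X,Y\rangle^2$.
- A pattern with one change differs from it on an $l$-segment $S$. It contributes at most $\|X_SY_S^\top\|_F^2/s$, where $X_S$ is the unfolding of $X$ with row sites $S$.
- Every other pattern contributes at most $s^{-2}$, by Cauchy–Schwarz.

Let $(X_i)$ be an orthonormal basis of $\mathcal V$, and let $Y_j=Q_lX_j$. By (3),
$$\sum_{i,j}\|X_{i,S}Y_{j,S}^\top\|_F^2=\operatorname{tr}\Big(\sum_iX_{i,S}^\top X_{i,S}\sum_jY_{j,S}^\top Y_{j,S}\Big)\le Nq.$$
The same holds with $Y_i$ in place of $X_i$. Hence both
$$\mathcal E_l=\Pi(\Sigma_l-I)Q_l\Pi\qquad\text{and}\qquad\mathcal E_l'=\Pi Q_l^\top(\Sigma_l-I)Q_l\Pi$$
have expected squared Frobenius norm $O(Nq/s+N^2/s^2)=O(N^{3/2}/s)$.

*Step 3.* Let $\eta=1/(2(K+1))$. Remove from $\mathcal V$ the eigenspaces of $\sum_l(\mathcal E_l^\top\mathcal E_l+\mathcal E_l'^\top\mathcal E_l')$ with eigenvalue above $\eta^2$. Their expected total dimension is $O(N^{3/2}/s)$. A unit vector $X$ in the remaining subspace satisfies
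$$\sum_l\langle X,\Sigma_lQ_lX\rangle\ge\tfrac12,\qquad\langle Q_lX,\Sigma_lQ_lX\rangle\le2.$$
Cauchy–Schwarz gives $\frac14\le2(K+1)\sum_l\langle X,\Sigma_lX\rangle$. ∎

**The circuits.** Let $d$ be the largest power of two with $Kd^2\le m$. On $\mathbb C^d$ there are $\mu=d(d-1)/2$ Pauli operators $P_a$ with an odd number of factors $Y$. The matrices $\Gamma_a=-iP_a$ are real, antisymmetric and orthogonal, and $\operatorname{tr}(\Gamma_a^\top\Gamma_b)=d\delta_{ab}$. Label $K\mu$ of the parameters as $\theta_{l,a}$, and let the others act on a spare qubit. Put
$$U_l=\prod_ae^{\theta_{l,a}\Gamma_a/2},\qquad X(\theta)=\bigotimes_{l=1}^K\frac{U_l}{\sqrt d}.$$
We regard $X(\theta)$ as a unit vector in $\mathbb R^{d^{2K}}$.

Say that $g$ has *cost at most $\kappa$* if
$$g(\theta)=O_K(U_K\otimes I)O_{K-1}\cdots O_1(U_1\otimes I)O_0,\qquad\prod_l\|O_l\|\le\kappa,$$
where the $O_l$ are real, $O_0$ is a column and $O_K$ is a row. Cost is subadditive: normalize the inner matrices to contractions, give both end vectors norm at most $\sqrt\kappa$, and take direct sums.

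If $g$ has cost at most $1$, then
$$f(\theta)=\cos\Big(\tfrac12\sum_{l,a}\theta_{l,a}\Big)g(\theta) \tag{4}$$
is admissible. To see this, pad the dimension to a power of two and dilate each inner contraction to a unitary, using a separate ancilla qubit for each. Then $g(\theta)=\langle w|U(\theta)|v\rangle$ for a parametrized circuit $U$, with $\|v\|=1$ and $\|w\|\le1$. Replace every generator $G$ by $I\oplus G$ and every fixed gate $C$ by $I\oplus C$. The initial state $(v\oplus v)/\sqrt2$ and the observable $|v\oplus0\rangle\langle0\oplus w|+\text{h.c.}$ give (4).

**Signal and noise.** For $a\in\{1,\dots,\mu\}^K$, let $e_a=\bigotimes_l(\Gamma_{a_l}/\sqrt d)$. These $\mu^K$ vectors are orthonormal. With $\Phi$ the maximally entangled unit vector,
$$\langle e_a,X(\theta)\rangle=\prod_l\langle\Phi|\Gamma_{a_l}^\top U_l\otimes I|\Phi\rangle,$$
so this function has cost at most $1$. Let $\vartheta_a$ have entries $r/K$ at the positions $(l,a_l)$ and zeros elsewhere. Then $\langle e_a,X(\vartheta_a)\rangle=\sin^K(r/2K)\ge\delta$.

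Let site $l$ consist of the row index of $U_l$ and the column index of $U_{l+1}$, as far as these exist. The cores of a Gaussian train of width $s$ then reshape into matrices $O_l$ with at most $ds$ rows and columns. Each has norm at most $3\sqrt{ds}$, except with probability $e^{-ds/2}$. On this event, $\langle\Xi,X(\theta)\rangle$ has cost at most $3^{K+1}\sqrt{ds}$.

We may assume $1\le N\le m^K$. Let $s_j=2^j\lceil\sqrt N\rceil$ for $0\le j<\Lambda$. Choose $\Lambda=O(\log m)$ so that the last width exceeds a large constant times $N^{3/2}$. With independent Gaussian trains $\Xi_{j,l}$ of width $s_j$, put
$$T=\frac1{2(K+1)3^{K+1}\Lambda}\sum_{j=0}^{\Lambda-1}\sum_{l=0}^K\frac{\Xi_{j,l}}{\sqrt{ds_j}}.$$
With probability $1-o(1)$, the function $\langle T,X(\theta)\rangle$ has cost at most $1/2$. Then $T$ and $T+e_a/2$ both define admissible functions through (4).

At $\vartheta_a$, the first function has mean $0$ and variance $O(1/d)$. The second exceeds it by at least $\frac12\cos(\frac12)\delta>0.4\delta$. An algorithm that attains order $K$ therefore distinguishes $T$ from $T+e_a/2$ with advantage $1/3-o(1)$, for every $a$.

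**Indistinguishability.** Fix the algorithm's randomness. Its data depend only on the projection of the tensor onto a fixed space $\mathcal V=\operatorname{span}\{X(\theta^{(1)}),\dots,X(\theta^{(N)})\}$. In each $\Xi_{j,l}$, condition on all cores except core $l$. The projection of $T$ is then a centred Gaussian vector, with covariance $\Sigma_{\mathcal V}$, say.

By Lemma 12, $\Sigma_{\mathcal V}$ has at most $\beta_j$ eigenvalues below $c/(\Lambda^2ds_j)$, where $\mathbb E\beta_j=O(N^{3/2}/s_j)$. By Markov's inequality, with probability at least $0.98$ we have $\beta_{\Lambda-1}=0$ and $\sum_js_j\beta_j=O(\Lambda N^{3/2})$. Grouping the eigenvalues dyadically then gives
$$\operatorname{tr}\Sigma_{\mathcal V}^{-1}\le C\Lambda^2d\Big(Ns_0+\sum_j2s_j\beta_j\Big)=O(\Lambda^3dN^{3/2}).$$

Shifting a Gaussian with covariance $\Sigma_{\mathcal V}$ by $v$ changes its law by at most $\frac12\langle v,\Sigma_{\mathcal V}^{-1}v\rangle^{1/2}$ in total variation. Since the $e_a$ are orthonormal, the distinguishing advantage, averaged over $a$, is at most
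$$0.02+O\big((\Lambda^3dN^{3/2}/\mu^K)^{1/2}\big).$$
This must be at least $1/3-o(1)$. As $\mu=\Theta(m)$ and $d=\Theta(\sqrt m)$, we obtain $N^{3/2}=\Omega(m^{K-1/2}/\log^3m)$, which is the claim. ∎
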